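# Least Change as a Cut: Quasi-Newton Minimization of Convex Polynomials of Fixed Degree in O(n log(1/ε)) Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The SQN update of Liu and Vander Wiel is a Broyden update with a negative parameter, designed to preserve Hessian accuracy. We show that after a suitably balanced step it also acts as a cut. On any differentiable convex function, it does not increase the variable-metric distance to any point whose value is at most the linear prediction for the step. No larger Broyden parameter has this property.

This leads to a safeguarded line search method that stores one matrix and makes one rank-two update per iteration. On every convex polynomial of fixed degree in $n$ variables that has a minimizer, the method reaches accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ iterations. The remaining problem data enter only through the logarithm, and strong convexity is not needed. The same bound holds for convex functions with boundedly asymmetric Bregman divergence, where it is optimal among deterministic gradient methods up to factors of $\log n$ and $\log\log(1/\epsilon)$. On standard self-concordant functions the bound increases only by a multiple of the initial gap in function value. In each case, convergence is Q-superlinear if the Hessian is positive definite and Lipschitz near the minimizer.

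**Key Words:** cutting plane, ellipsoid method, iteration complexity, negative Broyden family, SQN.

## 1 Introduction

Quasi-Newton methods are valued because they cope with ill conditioning without using second derivatives. Their global theory gives a poor account of this strength. The known linear rates for BFGS either deteriorate with the condition number, as the rate of steepest descent does, or require quantitative control of how quickly the Hessian changes. Neither kind of result gives a rate that is uniform over convex quartics.

Liu and Vander Wiel (2004) asked which negative Broyden parameter is best and what step length should accompany it. They argued that BFGS inflates the Hessian estimate, proposed the SQN update to avoid the inflation, and supported the proposal with a Wishart model and numerical experiments.

This paper gives worst-case answers to their two questions. The SQN parameter turns out to be the largest one for which the update preserves information about the *location of the minimizer* on all convex functions. Combined with steps that pass slightly beyond the line minimum, this property yields a linear rate that does not depend on conditioning. The guarantee has the same order as those of the best cutting plane methods, though for a narrower class of functions, and superlinear convergence is retained.

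### 1.1 Setting and notation

Throughout, $f$ is convex and continuously differentiable on an open convex subset of $\mathcal R^n$, and it tends to $+\infty$ at any boundary point of that set. It has gradient $g$ and attains its minimum $f_*$ at a point $x_*$. The Hessian, where it exists, is $G$. Arithmetic is exact, and $C$ denotes absolute constants.

An iteration moves from $x$ to $x_+=x+\delta$, where $\delta=-sB^{-1}g$ and $B$ is positive definite. With $\gamma=g_+-g$ and $\delta'\gamma>0$, the Broyden family in the parameterization of Liu and Vander Wiel is

$$B_+(\lambda)=B-\frac{B\delta\delta'B}{\delta'B\delta}+\frac{\gamma\gamma'}{\delta'\gamma}+(\lambda-1)(\delta'\gamma)\,\omega\omega',\qquad \omega=\frac{\gamma}{\delta'\gamma}-\frac{B\delta}{\delta'B\delta}.\tag{1}$$

BFGS has $\lambda=1$ and DFP has $\lambda>1$. SQN takes $\lambda=0$ unless positive definiteness requires a larger value.

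We describe a step by four scalars:

$$v=g'B^{-1}g,\qquad D=sv,\qquad \sigma=-\frac{g_+'B^{-1}g}{v},\qquad \rho=\left(\frac{g_+'B^{-1}g_+}{v}\right)^{1/2}.$$

Here $D=-g'\delta$ is the decrease predicted by the tangent plane, and $\rho$ is the ratio of successive gradient norms. The relative slope $\sigma=\sigma(s)$ is nondecreasing in $s$, starts at $\sigma(0)=-1$, and vanishes at a line minimum. It satisfies $|\sigma|\le\rho$. Outside the domain of $f$ we put $\sigma=+\infty$.

The algorithm below is affine invariant, so coordinates may be chosen with $B_0=I$. In these coordinates set

$$\Delta_k=f(x_k)-f_*,\qquad R=\|x_0-x_*\|,\qquad \Gamma=\sup\{\|g(x)\|:f(x)\le f(x_0)\}.$$

We assume $\Gamma<\infty$. This is automatic if the level set is bounded. It is also automatic for a convex polynomial with a minimizer, which is constant along every recession direction of its level sets. We write $\|z\|_B^2=z'Bz$ and $\log^+=\max\{0,\log\}$.

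### 1.2 Preview of the wedge method

**Wedge SQN algorithm:** Choose $\eta\in(0,1/20]$ and put $\kappa=\eta/100$ and $\nu=n/\kappa^2$. Alternate the following two steps, stopping if a zero gradient is found.

**M-Step.** Find a candidate step size of either of the following kinds.

- A *full* step has $s=1-\zeta\sigma(s)$ for some $\zeta\in[0,1]$, and $\sigma(s)\le2\eta$.
- An *overshooting* step has $s\le1$ and $\eta\le\sigma(s)\le2\eta$.

Accept the candidate if it gives the sufficient decrease

$$f(x_+)\le f(x)-\eta D.\tag{2}$$

Otherwise take a *short* step, meaning any $s$ with $-3/4\le\sigma(s)\le-1/2$.

**E-Step.** Set

$$W=B-\frac tv\,(gg_+'+g_+g'),\qquad B_+=\tau W,\qquad \tau=\min\{1,(2\rho)^{-1/\nu}\},\tag{3}$$

where $t=\min\{(1+\zeta)/(2s),\ \kappa/\rho\}$ after a full step and $t=\kappa/\rho$ after any other step.

The choice $\zeta=0$ gives the usual unit step. We call the step with $s=1-\sigma(s)$ *balanced*. After a balanced step, the matrix $W$ with $t=1/s$ is exactly the SQN update. The cap $\kappa/\rho$ and the factor $\tau$ are safeguards, and both are inactive when $\rho$ is small. When they act, the secant equation $B_+\delta=\gamma$ is not imposed.

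The main results hold for every choice that the M-step allows.

1. On a convex polynomial of degree at most $p$, the choice $\eta=1/(20p^2)$ gives $\Delta_k\le\epsilon$ after at most
$$Cp^{10}\,n\log\big(2+R(R+\Gamma)/\epsilon\big)$$
iterations. The result extends to the $K$-symmetric functions of Section 4, which include $\ell_p$ regression for every fixed $1<p<\infty$ (Corollary 1).
2. On $32$-symmetric functions, every deterministic gradient method needs $\Omega(n\log(1/\epsilon)/\log n)$ evaluations in the worst case, for $n\ge4$ and small $\epsilon$ (Theorem 3).
3. On a standard self-concordant function with positive definite Hessian, the iteration count is $O(\Delta_0+n\log(1/\epsilon))$, with the other problem data again inside the logarithm (Corollary 2). The dimension does not multiply $\Delta_0$.
4. In cases 1 and 3, convergence is Q-superlinear if $G$ is positive definite and Lipschitz near $x_*$. The safeguards then act only finitely often (Theorem 4).

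Apart from the line search, an iteration costs $O(n^2)$ operations, since $B^{-1}$ can be maintained by the Woodbury formula. The constants were chosen to keep the proofs short. They are large, and no claim of practical superiority is made.

Section 2 reviews earlier work and outlines the argument. Section 3 identifies SQN as a cut, and Section 4 studies the step sizes. Sections 5 and 6 prove the global and local results. Section 7 discusses their scope.

## 2 Variable Metrics and Cuts

### 2.1 Historical developments

Powell (1976) proved global convergence of BFGS on convex functions with bounded level sets. Negative Broyden parameters were studied by Zhang and Tewarson (1988) and by Byrd, Liu and Nocedal (1992).

Explicit rates are more recent. Rodomanov and Nesterov (2021) obtained local superlinear rates with logarithmic dependence on the condition number. Jin, Jiang and Mokhtari (2024) showed that on smooth strongly convex functions BFGS matches the global rate of steepest descent, and that it later improves on that rate if the Hessian is Lipschitz. A variant with optimized curvature pairs becomes superlinear after a number of iterations nearly linear in the dimension plus the condition number (arXiv:2612.45875). For smooth convex functions with bounded level sets, Ding, Jin, Yang and Zhou (2026) proved $\Delta_k=O(1/k)$.

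Two other lines of work avoid the condition number by restricting the variation of the Hessian. Jin and Mokhtari (2025) analyzed BFGS under strong self-concordance. Their bounds involve the trace of $G(x_*)^{-1}B_0$ and grow at least quadratically with the initial gap. Dunagan and Harvey (2007) solved linear systems by a method in which each step either reduces the residual or improves a preconditioner. Vladu (2023) extended their approach to path following with gradients of a barrier, under another strengthening of self-concordance. Our global proof has a similar division into progress and rescaling, but it never compares $B$ with a Hessian.

Cutting plane methods need only convexity. The ellipsoid method (see Nemirovskii and Yudin, 1983) takes $O(n^2\log(1/\epsilon))$ iterations. The methods of Vaidya (1996) and of Jiang, Lee, Song and Wong (2020) take $O(n\log(n/\epsilon))$, at the price of maintaining a polytope and an approximate center. Goffin (1984) and Guo and Lewis (2018) discuss the resemblance between space dilation methods and quasi-Newton methods.

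The geometric idea closest to ours comes from Shor and Gershovich (1979) and Stetsyuk (1997). They use the wedge formed by two subgradients at an obtuse angle to shrink an ellipsoid containing the solution. Stetsyuk's methods, which use the optimal value to set the step, decrease the distance to the solution in the transformed space. The additions made here are the identification of SQN with such a cut, a potential that turns a small overshoot into a complexity bound, and a proof that the same iteration is superlinear.

### 2.2 What an update can preserve

On a general convex function, old curvature information may become worthless after one step. A gradient inequality stays valid forever. We therefore regard $B$ as the shape of an ellipsoid that is centered at the iterate and contains a small ball around $x_*$.

Convexity places that ball in the wedge where $g'(x_+-z)$ and $g_+'(x_+-z)$ are both nonnegative, except on steps that remove a fixed fraction of the remaining gap. The update (3) subtracts the product of these two linear functions from the quadratic form, so the ball stays inside the ellipsoid.

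After an overshoot, either the two gradients form a distinctly obtuse angle or the new gradient is much longer than the old one. In the first case the ellipsoid loses volume. The second case cannot continue indefinitely, because gradients are bounded. Section 5 combines the two effects in one potential.

The factor $\tau$ shrinks $B$ when progress is slow, which eventually forces overshoots. It is a mild form of self-scaling (Oren and Luenberger, 1974), suggested by the factor $1-1/\nu$ in the finite-sample Wishart estimate of Liu and Vander Wiel. The cap on $t$ is a form of damping (Powell, 1978).

## 3 SQN as a Wedge Cut

### 3.1 Canonical coordinates

Following Liu and Vander Wiel, transform so that $B=I$ and $\delta$ points along the first axis. The gradients become $-\sqrt v\,(1,0')'$ and $\sqrt v\,(\sigma,\beta')'$, with $\beta'\beta=\rho^2-\sigma^2$. Substitution in (1) and (3) gives

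$$\tilde B_+(\lambda)=\begin{bmatrix}a&b'\\ b&I+\lambda bb'/a\end{bmatrix},\qquad \tilde W=\begin{bmatrix}1+2t\sigma&t\beta'\\ t\beta&I\end{bmatrix},\tag{4}$$

where $a=(1+\sigma)/s$ and $b=\beta/s$.

If $s=1-\zeta\sigma$ and $t=(1+\zeta)/(2s)$, then $1+2t\sigma=a$, so $W$ reproduces the observed curvature along the step. If also $\zeta=1$, then $t\beta=b$ and $W=B_+(0)$.

**Proposition 1 (Wedge Identities).** *In any iteration put $m=t\rho$, $\xi=t\sigma$ and $d=\det W/\det B$, so that $|\xi|\le m\le\kappa$. Then*

$$(1-2\kappa)B\preceq W\preceq(1+2\kappa)B,\qquad g_+'W^{-1}g_+=\rho^2v/d.\tag{5}$$

*Furthermore, $d\le1.01$ and*

$$\log d\ \ge\ 2\xi-1.01(\xi^2+m^2)\ \ge\ 2\xi-3\kappa^2\ \ge\ -3\kappa.\tag{6}$$

**Proof.** By (4), the eigenvalues of $\tilde W$ other than 1 are among $1+\xi\pm m$, and $d=(1+\xi)^2-m^2$. This gives the matrix inequalities and the upper bound on $d$. For (6), apply the inequality $\log(1+y)\ge y-y^2/(2-4\kappa)$, valid for $y\ge-2\kappa$, to $y=\xi\pm m$.

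For any positive definite $A$, the product $(g_+'A^{-1}g_+)\det A$ equals $\|g_+\|^2$ times the determinant of the quadratic form $A$ restricted to $g_+^\perp$. The forms $W$ and $B$ agree on $g_+^\perp$, which proves the identity in (5). $\square$

In particular, $B_k$ remains positive definite.

### 3.2 Preservation of distance

**Theorem 1 (Distance Preservation).**

*(a) Let $s>0$ and $t\ge0$ be arbitrary, and define $W$ by (3). Every $z$ with $f(z)\le f(x)-D$ satisfies*

$$(x_+-z)'W(x_+-z)\le(x-z)'B(x-z).\tag{7}$$

*(b) Let $n\ge2$, and consider balanced steps with $\delta'\gamma>0$. Inequality (7) holds with $B_+(\lambda)$ in place of $W$, for all $f$, $x$, $B$ and all such $z$, if and only if $\lambda\le0$.*

**Proof.** Put $u=g'(x-z)$ and $u_+=g_+'(x_+-z)$. Since $B\delta=-sg$ and $g'(x_+-z)=u-D$, expansion gives

$$(x_+-z)'W(x_+-z)=\|x-z\|_B^2-s(2u-D)-\frac{2t}{v}\,u_+(u-D).\tag{8}$$

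By convexity, $u\ge f(x)-f(z)\ge D$. Also $f(x_+)\ge f(x)-D\ge f(z)$, so $u_+\ge0$. This proves (a).

After a balanced step, $B_+(\lambda)=W+\lambda(\delta'\gamma)\omega\omega'$ with $t=1/s$. Hence (7) persists for $\lambda\le0$.

For the converse, take $Z>1$ and consider

$$\max\{-y_1,\ -(1+y_2)/2,\ -1\}.$$

Exactly one affine piece is active near each of the points $x=(0,0)$, $x_+=(1,0)$ and $z=(2,Z)$. Convolution with a narrow, symmetric, compactly supported density therefore gives a smooth convex $f$ that is unchanged near these points. Any further coordinates are set to zero.

With $B=I$ we have $s=v=D=\delta'\gamma=1$ and $\sigma=0$, so the step is balanced. The point $z$ is a minimizer and $f(z)=f(x)-D$. Here $\omega=g_+$, $u=2$ and $u_+=Z/2$. By (8), the squared distance to $z$ under $B_+(\lambda)$ changes by $\lambda Z^2/4-Z-3$. For $\lambda>0$ this is positive when $Z$ is large. $\square$

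The term $\lambda bb'/a$ in (4), which Liu and Vander Wiel identified as inflation, is thus exactly the term that can cut off the minimizer.

## 4 Step Sizes

### 4.1 Existence

The function $s+\sigma(s)$ increases strictly from $-1$ and reaches 1 at some $s\le2$, so there is a unique balanced step. If the unit step or the balanced step has $\sigma\le2\eta$, it is a full step. If it has $\sigma>2\eta$, continuity provides an overshooting step. Thus either one can serve as the preferred trial. Every full step satisfies $0.9\le s\le1+\zeta$.

Convexity gives $f(x)-f(x_+)\ge-\sigma D$. A rejected candidate therefore has $\sigma>-\eta$, so a short step exists. A short step decreases $f$ by at least $D/2$. Hence (2) holds in every iteration.

### 4.2 When short steps occur

A candidate is rejected only if $f$ is lopsided along the search line, falling steeply at first and then staying nearly flat. The next condition excludes this behavior. Call $f$ *$K$-symmetric*, where $K\ge1$, if for all $x$ and $y$

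$$(g(y)-g(x))'(y-x)\le K\,[f(x)-f(y)-g(y)'(x-y)].\tag{9}$$

The left side is the sum of the two Bregman divergences between $x$ and $y$. So (9) is a positive lower bound on the symmetry coefficient of Bauschke, Bolte and Teboulle (2017). The condition is preserved under sums and affine substitutions. Every convex quadratic satisfies it with $K=2$, however ill conditioned.

**Proposition 2 (Symmetric Functions).**

*(a) If $f$ is $K$-symmetric and $\eta\le1/(3K)$, then every step with $\sigma\le2\eta$ satisfies (2). Consequently there are no short steps.*

*(b) A convex polynomial of degree at most $p$ is $p^2$-symmetric.*

*(c) For real $p>1$, the function $\sum_i|a_i'x-b_i|^p$ is $K$-symmetric, with $K$ depending only on $p$.*

**Proof.** (a) Taking $y=x_+$ in (9) gives

$$f(x)-f(x_+)\ge D\left[\frac{1+\sigma}{K}-\sigma\right]\ge D\left[\frac1K-2\eta\right]\ge\eta D.$$

(b) Let $\varphi(\theta)=f(x+\theta(y-x))$ and $h(\theta)=\varphi'(1)-\varphi'(\theta)$. Then (9) reads $h(0)\le K\int_0^1h$. The polynomial $h$ is nonnegative on $[0,1]$ and has degree less than $p$. Expand it in shifted Legendre polynomials, which are bounded by 1 in absolute value and have squared norms $1/(2j+1)$. This gives

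$$h(0)\le\sum_{j<p}(2j+1)\int_0^1h=p^2\int_0^1h.$$

(c) It suffices to treat $|x|^p$ on the line. The ratio of the left side of (9) to the bracket is homogeneous of degree zero in $(x,y)$. On the unit circle it is continuous for $x\ne y$ and tends to 2 as $x-y\to0$. It is therefore bounded. $\square$

Recall that a $C^3$ convex function is *standard self-concordant* if its restriction $\varphi$ to any line satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$. On such functions short steps can occur, but each makes definite progress.

**Proposition 3 (Self-Concordant Functions).** *Let $f$ be standard self-concordant with positive definite Hessian, let $\eta=1/20$, and put $\Lambda=\|G(x_*)\|$. Every short step decreases $f$ by at least $1/210$. Moreover, $\Gamma^2\le2\Delta_0\Lambda e^{2(\Delta_0+1)}$.*

The proof is in Appendix A.

## 5 Global Complexity

### 5.1 A bound for convex functions

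The next theorem uses only the assumptions of Section 1.1.

**Theorem 2 (Iteration Bound).** *Let $\epsilon>0$, and let $r>0$ be such that $f\le f_*+\epsilon/2$ on the ball of radius $r$ about $x_*$. Put*

$$L=\log\left(2+\frac{\Delta_0}{\epsilon}+\frac{R^2}{\epsilon}+\frac Rr\right),$$

*and let $S_k$ be the number of short steps among the first $k$ steps. If $\Delta_k>\epsilon$, then*

$$k\le C\eta^{-5}\,nL+C\eta^{-1}\left[\log\frac{\Gamma R}{\epsilon}+S_k\right].\tag{10}$$

**Proof.** Note that $\Gamma R\ge\Delta_0>\epsilon$ and $r<R$. First remove the accumulated scaling by defining

$$F_i=\frac1\nu\sum_{l<i}\log^+(2\rho_l),\qquad A_i=e^{F_i}B_i,\qquad V_i=g_i'A_i^{-1}g_i=e^{-F_i}v_i.$$

Then $A_0=I$ and $A_{i+1}=e^{F_i}W_i$. Proposition 1 gives

$$\det A_{i+1}=d_i\det A_i,\qquad V_{i+1}=V_i\,\rho_i^2/d_i.\tag{11}$$

*Step 1: the ellipsoids contain a fixed ball.* Let $\ell=f_*+\epsilon/2$ and $\|z-x_*\|\le r$. Consider a step $i<k$. If $D_i\le f(x_i)-\ell$, Theorem 1(a) gives

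$$\|x_{i+1}-z\|_{A_{i+1}}\le\|x_i-z\|_{A_i}.$$

Otherwise (2) shows that the step multiplies $f-\ell$ by at most $1-\eta$. Since $f(x_k)-\ell>\epsilon/2$, there are at most $N=\eta^{-1}\log(2\Delta_0/\epsilon)$ such steps. In each of them $f(z)\le f(x_+)$, so

$$\eta D\le f(x)-f(z)\le g'(x-z)\le\sqrt v\,\|x-z\|_B.$$

Hence $\|\delta\|_B=D/\sqrt v\le\eta^{-1}\|x-z\|_B$. By (5) and the triangle inequality, the squared distance to $z$ grows by a factor of at most $(1+2\kappa)(1+\eta^{-1})^2\le2\eta^{-2}$.

It follows that, for all $i\le k$,

$$\|x_i-z\|_{A_i}^2\le P\equiv4R^2(2\eta^{-2})^N,\qquad \log(P/R^2)\le C\eta^{-2}L.$$

Apply this bound to opposite points of the ball. Apply it also to $x_*$, using $\Delta_i\le g_i'(x_i-x_*)$. The results are

$$A_i\preceq(P/r^2)I,\qquad V_i\ge\Delta_i^2/P\ge\epsilon^2/P\qquad(i\le k).\tag{12}$$

Write $Y=\log(\Gamma^2P/\epsilon^2)$.

*Step 2: full steps occur only early.* Suppose step $i<k$ is full. Then $s_i\ge1/2$, and (2) gives $v_i\le2\Delta_i/\eta$. By (12),

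$$e^{F_i}=v_i/V_i\le2P/(\eta\epsilon).$$

On the other hand, (6), (11), (12) and $V_0\le\Gamma^2$ give

$$-Y\le\log\frac{V_i}{V_0}=\sum_{l<i}(2\log\rho_l-\log d_l)\le2\nu F_i-i(\log4-3\kappa).$$

Thus $i\le2\nu F_i+Y$. There is therefore an index $j\le k$ with

$$j\le1+2\nu\log^+\frac{2P}{\eta\epsilon}+Y\tag{13}$$

such that none of the steps $j,\dots,k-1$ is full.

*Step 3: every overshoot raises a bounded potential.* Define

$$\Theta_i=\log\det A_i+\kappa^2\log(V_i\det A_i).$$

By (11), the increment of $\Theta$ in one step is $\log d+2\kappa^2\log\rho$.

An overshooting step has $\xi=\kappa\sigma/\rho\ge100\kappa^2/\rho$. By (6), its increment is at least

$$\kappa^2\left(\frac{200}{\rho}+2\log\rho-3\right)\ge\kappa^2,$$

because the bracket is smallest at $\rho=100$. A short step has $\rho\ge|\sigma|\ge1/2$, so its increment is at least $-2\kappa-3\kappa^2-2\kappa^2\log2\ge-3\kappa$. Therefore

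$$\Theta_k-\Theta_j\ge\kappa^2(k-j)-4\kappa S_k.$$

The eigenvalues of $(\det A_k)A_k^{-1}$ are products of $n-1$ eigenvalues of $A_k$. So (12) gives $V_k\det A_k\le\Gamma^2(P/r^2)^{n-1}$, and hence

$$\Theta_k\le2n\log(P/r^2)+\kappa^2\log\Gamma^2.$$

By (6) we have $\log\det A_j\ge-3\kappa j$. Together with (12), this gives

$$\Theta_j\ge-4\kappa j+\kappa^2\log(\epsilon^2/P).$$

Combining the last three displays yields

$$k\le j+\frac4\kappa(j+S_k)+\frac{2n}{\kappa^2}\log\frac P{r^2}+Y.$$

Substituting (13), the bound on $\log(P/R^2)$, and the values of $\kappa$ and $\nu$ proves (10). $\square$

### 5.2 Consequences

**Corollary 1 (Polynomials and Symmetric Functions).** *Let $f$ be $K$-symmetric and take $\eta=1/(20K)$. The algorithm reaches $\Delta_k\le\epsilon$ within*

$$k_\epsilon=CK^5\,n\log\big(2+R(R+\Gamma)/\epsilon\big)$$

*iterations. For a convex polynomial of degree at most $p$, this holds with $K=p^2$.*

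**Proof.** We may assume $\epsilon<\Delta_0$. Then $r=\epsilon/(2\Gamma)$ is admissible in Theorem 2. Also $\Delta_0\le\Gamma R$, and $S_k=0$ by Proposition 2. $\square$

It is not necessary to know $K$. Start with $\eta=1/20$, and whenever a candidate is rejected, halve $\eta$ and restart from $(x_0,B_0)$. Restarts cease once $\eta\le1/(3K)$. The bounds (10) for the successive runs form a geometric series, so the total is still $O(k_\epsilon)$.

**Corollary 2 (Additive Bound under Self-Concordance).** *Under the assumptions of Proposition 3, and for $0<\epsilon\le1$, the algorithm reaches $\Delta_k\le\epsilon$ within*

$$C\left[\Delta_0+n\log\left(2+\frac{\Delta_0+(1+\Lambda)R^2}{\epsilon}\right)\right]$$

*iterations.*

**Proof.** If $\theta=\|h\|_{G(x_*)}\le1/2$, then $f(x_*+h)-f_*\le-\theta-\log(1-\theta)\le\theta^2$ (Nesterov, 2004, Section 4.1). Thus $r=\frac12\sqrt{\epsilon/\Lambda}$ is admissible. Proposition 3 gives $S_k\le210\Delta_0$ and

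$$\log(\Gamma R/\epsilon)\le\Delta_0+2+\tfrac12\log(\Delta_0/\epsilon)+\tfrac12\log(\Lambda R^2/\epsilon).$$

Now apply Theorem 2. $\square$

The term $\Delta_0$ is the one that appears in the classical bound for the damped Newton method. In this bound, doing without the Hessian costs an additive term of $n$ times a logarithm.

### 5.3 Evaluation counts and a lower bound

On symmetric functions the line searches are inexpensive.

**Proposition 4 (Line Search Cost).** *In Corollary 1, suppose also that $g$ is $\Lambda$-Lipschitz on the initial level set. While $\Delta_k>\epsilon$, the M-step with $\zeta=0$ can be carried out with*

$$O\big(K\log^2(2K)+\log(k_\epsilon+\log^+\Lambda)\big)$$

*evaluations of $f$ and $g$.*

The proof is in Appendix B. The next theorem, proved in Appendix C, shows that the product of $n$ and $\log(1/\epsilon)$ in Corollary 1 is essentially unavoidable.

**Theorem 3 (Lower Bound).** *Let $n\ge4$, $Q=200n^4$ and $0<\epsilon\le Q^{-11}$. For every deterministic method that evaluates $f$ and $g$ at successive points, there is a smooth $32$-symmetric function on $\mathcal R^n$, with $\|x_*\|\le1$ and $\frac14I\preceq G\preceq\epsilon^{-1}I$, for which the first*

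$$\left\lfloor\frac n4\right\rfloor\left\lfloor\frac{\log(1/\epsilon)}{11\log Q}\right\rfloor$$

*points all have $f>f_*+\epsilon$.*

On this class, starting from $x_0=0$, we have $R\le1$ and $\Gamma\le1/\epsilon$. The wedge method therefore needs $O(n\log(1/\epsilon))$ iterations, each with $O(\log n+\log\log(1/\epsilon))$ evaluations.

## 6 Superlinear Convergence

The global proof treats $B$ only as the shape of an ellipsoid. Near a nondegenerate minimizer it also becomes a useful Hessian estimate, without any change in the algorithm.

**Theorem 4 (Return to SQN).** *Suppose that $G$ is positive definite and Lipschitz near $x_*$. Consider a nonterminating run with finitely many short steps, as guaranteed under the assumptions of Corollary 1 or Corollary 2. Then $B_k$ and $B_k^{-1}$ are bounded, and*

$$\sum_k\frac{\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}<\infty.$$

*For all large $k$ the step is full, $t=(1+\zeta)/(2s)$ and $\tau=1$. If full steps use $\zeta=0$, the step size is eventually 1. If they use $\zeta=1$, the update is eventually exactly SQN.*

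**Proof.** Theorem 2 with $r=\epsilon/(2\Gamma)$ shows that $\Delta_k\to0$ at a geometric rate. Hence $x_k\to x_*$ at a geometric rate. Change coordinates so that $G(x_*)=I$. Then $\|\gamma_k-\delta_k\|\le e_k\|\delta_k\|$ with $\sum e_k<\infty$.

Consider only $k$ so large that there are no more short steps, $e_k\le0.009$, and $\|g_+\|^2\le1.01\|g\|^2$. The last inequality eventually holds because $\|g_k\|^2/(2\Delta_k)\to1$ and $\Delta_k$ decreases. For both remaining kinds of step,

$$\min\{1/2,\ \kappa/\rho\}\le t\le10/9.\tag{14}$$

Define two Rayleigh quotients,

$$w=\frac{\|g\|^2}{v},\qquad \bar w=\frac{\|g_+\|^2}{\rho^2v}.$$

By (5), $w_+=\tau d\,\bar w\le1.01\bar w$, and so $w_+\le1.1\,w/\rho^2$. Also $\|\delta\|^2\le1.01\,\delta'\gamma=1.01(1+\sigma)D$. Since $s\le2$, $\sigma\le0.1$ and $D^2\le\|g\|^2\|\delta\|^2$, it follows that

$$\|\delta\|^2\le3v,\qquad s\le1.111\,w.\tag{15}$$

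*A one-step estimate.* Let $\psi(B)=\operatorname{tr}B-\log\det B$ be the function of Byrd and Nocedal (1989). From $g=g_+-\gamma$ and $g_+'\delta=\sigma sv$ we get

$$g'g_+\ge\|g_+\|^2-\sigma sv-\tfrac12e_k\big(\|g_+\|^2+\|\delta\|^2\big).$$

Since $\operatorname{tr}W-\operatorname{tr}B=-2t\,g'g_+/v$, inequalities (6), (14) and (15) give

$$\psi(B_+)-\psi(B)\le-1.99\,t\rho^2\bar w+X+\kappa^2\log^+(2\rho)+4e_k,\tag{16}$$

where

$$X=-2\xi(1-s)+1.01(\xi^2+m^2).$$

The logarithmic term in (16) is $n\log(1/\tau)$.

Both kinds of step have $\xi(1-s)\ge0$, so $X\le2.02m^2\le2.02\kappa^2$. We also claim that

$$X\le1.13\,t\rho^2.\tag{17}$$

For an overshooting step this follows from $t\le\kappa/\eta=1/100$. For a full step, $\xi(1-s)=\zeta t\sigma^2$, and $\sigma^2\le\rho^2$ gives

$$X\le t\rho^2\max\{1.01t,\ 2.02t-2\zeta\}.$$

Both entries are at most $1.13$ because $t\le(1+\zeta)/1.8$.

*A modified potential.* The right side of (16) can be positive when $\bar w$ is small. To compensate, put

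$$\Psi=\psi(B)+20\kappa^2\min\{0,\log(4w/3)\}.$$

Since $w\ge\lambda_{\min}(B)$ and $\psi(B)\ge\log^+(1/\lambda_{\min}(B))$, we have $\Psi\ge\psi(B)/2>0$. Let $E=\Psi_+-\Psi-4e_k$. There are three cases.

*Case 1: $w<3/4$.* By (15), $s<5/6$, so the step is overshooting and $2\xi(1-s)\ge100\kappa^2/(3\rho)$. The second term of $\Psi$ changes by at most $20\kappa^2\log(w_+/w)$. Using $\log^+(2\rho)\le\log\rho+0.7+1/(2\rho)$, we obtain

$$\frac E{\kappa^2}\le2.02-\frac{100}{3\rho}+20(0.1-2\log\rho)+\log^+(2\rho)\le5-39\log\rho-\frac{32}{\rho}.$$

The last expression is largest at $\rho=32/39$, where it is less than $-1$.

*Case 2: $w\ge3/4$ and $\bar w\ge0.6$.* The second term of $\Psi$ cannot increase. The term $\kappa^2\log^+(2\rho)$ vanishes unless $\rho>1/2$, in which case it is at most $\kappa^2\rho=\kappa t\rho^2$. By (16) and (17), $E\le-0.05\,t\rho^2$.

*Case 3: $w\ge3/4$ and $\bar w<0.6$.* Put $y=\log(1.35\,\bar w)$, so that $y\le-0.2$. The second term of $\Psi$ changes by at most $20\kappa^2y$. If $\rho\le1/2$, then $E/\kappa^2\le2.02+20y\le-1$. If $\rho>1/2$, then $t\rho^2=\kappa\rho$ and

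$$y+\log(2\rho)=\log(2.7\rho\bar w)\le\rho\bar w\le1.99\,t\rho^2\bar w/\kappa^2.$$

Hence $E/\kappa^2\le2.02+19y\le-1$.

*Conclusion.* In every case

$$\Psi_+\le\Psi+4e_k-\min\{\kappa^2,\ 0.05\,t\rho^2\}.$$

Thus $\psi(B_k)$ is bounded, and so are $B_k$ and $B_k^{-1}$. Summing the inequality and using (14) gives $\sum\rho_k^2<\infty$. The ratio $\|x_{k+1}-x_*\|/\|x_k-x_*\|$ is at most a constant times $\rho_k$, which proves the stated rate.

Finally, $\rho_k<\kappa/2$ for large $k$. This excludes overshooting steps and makes both safeguards inactive. $\square$

## 7 Discussion

### 7.1 Two meanings of least change

Liu and Vander Wiel chose $\lambda=0$ so that curvature information from earlier iterations would survive the update. Theorem 1 shows that the same value is the exact threshold at which a bound on the distance to the minimizer survives a balanced step. This second property needs no Hessian. It therefore applies to degenerate polynomials, and to $\ell_p$ regression with $p<2$, where the gradient need not be Lipschitz.

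The results do not improve the oracle complexity of general convex minimization, which cutting plane methods already attain. They show that on a broad class a bound of that order is achieved by a descent method of quasi-Newton form. To our knowledge, no linear rate depending only on degree and dimension was previously known for such a method on convex polynomials.

### 7.2 Possible extensions

The complexity bounds concern the safeguarded algorithm of Section 1.2. They do not cover the original SQN algorithm with its Wishart step size, and Theorem 1(b) is not a complexity lower bound for BFGS.

For an arbitrary convex function, Theorem 2 leaves the number of short steps uncontrolled. It remains open whether a different response to nearly flat search lines would give a polynomial bound on all convex functions. The exponent of $K$ and the numerical constants can probably be reduced considerably, and doing so would be the first step toward a practical implementation.

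## Appendix: Remaining Proofs

### A. Proof of Proposition 3

Let $\varphi(s)=f(x-sB^{-1}g)$ and $\alpha=\varphi''(0)^{1/2}$. Self-concordance says that $(\varphi'')^{-1/2}$ is 1-Lipschitz. Therefore

$$\frac{\alpha^2}{(1+s\alpha)^2}\le\varphi''(s)\le\frac{\alpha^2}{(1-s\alpha)^2},\tag{18}$$

where the upper bound requires $s\alpha<1$.

Let $\bar s$ be a rejected candidate. If $\bar s\alpha\le1/3$, then $\varphi''$ varies by a factor of at most 4 on $[0,\bar s]$. The two Bregman divergences between the endpoints then differ by a factor of at most 4, so (9) holds for this pair with $K=5$. The proof of Proposition 2(a) would then give (2). Hence $\bar s\alpha>1/3$.

Integrating the lower bound in (18) gives $1.1v\ge\varphi'(\bar s)-\varphi'(0)\ge\alpha/4$, so $v\ge\alpha/5$. At the short step $s$ we have $\varphi'(s)-\varphi'(0)\ge v/4\ge\alpha/20$. Integrating the upper bound in (18) shows that $s\alpha\ge1/21$. The decrease in $f$ is at least $sv/2\ge1/210$.

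To bound $\Gamma$, let $x\ne x_*$ lie in the initial level set, and now put $\varphi(\theta)=f(x_*+\theta(x-x_*))$. Introduce the arc length $\ell=\int_0^\theta\sqrt{\varphi''}$ and the slope $\mu=d\varphi/d\ell=\varphi'/\sqrt{\varphi''}\ge0$. Then

$$\frac{d\mu}{d\ell}=1-\frac{\varphi'\varphi'''}{2(\varphi'')^2}\ge1-\mu.$$

So $\mu\ge1-e^{-\ell}$, and the total length of the segment is at most $\Delta_0+1$.

Self-concordance implies $|\nabla^3f[h,e,e]|\le2\|h\|_G\|e\|_G^2$ for all vectors $h$ and $e$ (Nesterov, 2004, Section 4.1). Integrating along the segment gives $G(x)\preceq e^{2(\Delta_0+1)}G(x_*)$.

Thus $\bar\Lambda=\Lambda e^{2(\Delta_0+1)}$ bounds the Hessian on the level set. The step from $x$ to $x-g(x)/\bar\Lambda$ stays in that set and decreases $f$ by at least $\|g(x)\|^2/(2\bar\Lambda)$. This decrease cannot exceed $\Delta_0$. $\square$

### B. Proof of Proposition 4

If $\sigma(1)\le2\eta$, one evaluation suffices. Otherwise let $\bar s<1$ be the largest step with $\sigma(\bar s)=2\eta$. Try $s=2^{-1},2^{-2},2^{-4},2^{-8},\dots$ until $\sigma(s)\le2\eta$. Then bisect in $\log s$ until $\sigma(s)\in[\eta,2\eta]$. To count the trials we bound the width of the target interval and the size of $\bar s$.

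Put $h(s)=\sigma(\bar s)-\sigma(s)$. For $s<\bar s$, condition (9) gives

$$\int_s^{\bar s}[\sigma(\theta)-\sigma(s)]\,d\theta\ge(\bar s-s)\,h(s)/K.$$

Let $\hat s=\bar s-(\bar s-s)/(2K)$. By monotonicity, the integral is at most $(\bar s-s)[\sigma(\hat s)-\sigma(s)+h(s)/(2K)]$. Hence $h(\hat s)\le(1-1/(2K))h(s)$.

Start at $s=0$ and repeat this argument $j=\lceil2K\log(2/\eta)\rceil$ times. It follows that the target interval has length at least $(2K)^{-j}\bar s$. The search therefore takes $O(K\log^2(2K)+\log\log(4/\bar s))$ evaluations.

By Proposition 2(a), the segment up to $\bar s$ lies in the level set. So

$$v\le\bar s\Lambda\|B^{-1}g\|^2\le\bar s\Lambda v/\lambda_{\min}(B),$$

which gives $\bar s\ge\lambda_{\min}(B)/\Lambda$.

In the notation of Theorem 2, (5) gives $A_i\succeq e^{-i}I$, and hence $V_i\le\Gamma^2e^i$. By (11) and (12), $\rho_i^2\le1.01e^{i+1+Y}$ for $i<k$. Since $k$ and $Y$ are $O(k_\epsilon)$, we have $F_k=O(k_\epsilon^2)$. Finally $\lambda_{\min}(B_k)\ge e^{-k-F_k}$, so $\log(1/\bar s)\le\log^+\Lambda+O(k_\epsilon^2)$. $\square$

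### C. Proof of Theorem 3

The construction nests rescaled copies of the classical tridiagonal hard quadratic, with the basis of each copy chosen in response to the method (Nemirovskii and Yudin, 1983; Nesterov, 2004). The copies are joined in a way that preserves symmetry.

Put $J=\lfloor\log(1/\epsilon)/(11\log Q)\rfloor$, $T=Q^8$ and $r_j=Q^{-5j}$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, with $|\chi'|\le2$. Define $h$ by $h(2T)=0$ and $h'(q)=\frac12(1+q)^{-1/4}\chi(q/T)$. Set

$$f_j(x)=\tfrac12\|x\|^2+\sum_{i=1}^jQ^ir_i^2\,h(q_i(x)),\qquad q_i(x)=\frac{(x-z_i)'M_i(x-z_i)}{r_i^2}.$$

The $j$th term is specified by an orthonormal basis $u_1,\dots,u_n$, which depends on $j$. In that basis $M_j$ is $n^2$ times the tridiagonal matrix with entries $(-1,2,-1)$, so $I\preceq M_j\preceq4n^2I$. With $p_{j-1}$ denoting the minimizer of $f_{j-1}$, put

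$$z_j=p_{j-1}+r_jy_*,\qquad y_*=\sum_{l=1}^n\Big(1-\frac l{n+1}\Big)u_l.$$

Then $M_jy_*=n^2u_1$ and $\|y_*\|\le\sqrt n$.

*Hessians and minimizers.* Let $H_0=I$, $q_0=0$ and $H_i=Q^i(1+q_i)^{-1/4}M_i$. We prove by induction on $j$ that, for any choice of the bases,

$$\tfrac14\sum_{i=0}^jH_i\preceq\nabla^2f_j\preceq\sum_{i=0}^jH_i,\qquad\|p_j-z_j\|\le\frac{r_j}{4n}.\tag{19}$$

The case $j=0$ is clear, with $z_0=p_0=0$. The induction hypothesis gives $\|z_i-z_{i-1}\|\le r_{i-1}/(2n)$ for $1\le i\le j$.

Relative to $Q^iM_i$, the Hessian of the $i$th term has eigenvalues $2h'$ and $2h'+4q_ih''$. It therefore lies between $H_i/2$ and $H_i$ where $q_i\le T$, and between $-8H_i$ and $H_i$ elsewhere. Where $q_i>T$,

$$\sqrt{q_{i-1}}\le1+2nQ^{-5}\sqrt{q_i}\le2\sqrt{q_i/T}.$$

So $1+q_{i-1}\le5q_i/T$ there, and $H_i\preceq(6n^2/Q)H_{i-1}\preceq H_{i-1}/40$. In both regions the Hessian of the $i$th term is at least $H_i/2-H_{i-1}/4$. Summation gives the first part of (19).

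It follows that $\|\nabla^2f_j\|\le8n^2Q^j$, and similarly for $f_{j-1}$. Hence

$$\|\nabla f_j(z_j)\|=\|\nabla f_{j-1}(z_j)\|\le8n^{5/2}Q^{j-1}r_j.$$

Within distance $r_j/(4n)$ of $z_j$ we have $q_j\le1/4$ and $\nabla^2f_j\succeq(Q^j/5)I$. Since $40n^{5/2}/Q<1/(4n)$, the minimizer lies within that distance. This completes the induction.

Let $U_j$ be the ball of radius $r_j/n$ about $z_j$. The term with index $j+1$ vanishes at distances greater than $\sqrt2\,r_j/Q$ from $z_{j+1}$. So the balls $U_j$ are nested, and each contains $p_J$ and the supports of all later terms.

*Symmetry.* For the restriction $\varphi$ of a function to a segment parameterized by $[0,1]$, condition (9) reads $\int_0^1\varphi''\le K\int_0^1\theta\varphi''$. Along such a segment, the quadratic form of each $H_i$ in the direction of the segment is either constant or a multiple of

$$\pi(\theta)=\big(\alpha^2+(\theta-\theta_0)^2\big)^{-1/4}$$

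for some $\alpha>0$ and $\theta_0$. If $\pi_0$ is the minimum of $\pi$ on $[0,1]$, then $\pi(\theta)\le\pi_0(1+|\theta-\theta_0|^{-1/2})$. Thus $\int_0^1\pi\le4\pi_0\le8\int_0^1\theta\pi$. By (19), $f_J$ is $32$-symmetric. It also satisfies $\|p_J\|\le1$ and $\frac14I\preceq\nabla^2f_J\preceq8n^2Q^JI\preceq\epsilon^{-1}I$.

*Choice of the bases.* Divide the evaluations into $J$ stages of $N=\lfloor n/4\rfloor$ each. In stage $j$ the function $f_{j-1}$ is already fixed, and we answer with the value and gradient of $f_j$.

Write the $i$th point of the stage as $x=p_{j-1}+r_jy$. Choose $u_{2i-1}$ so that $y$ lies in the span of $u_1,\dots,u_{2i-1}$, and then choose any unit vector $u_{2i}$ orthogonal to these. We have

$$q_j(x)=y'M_jy-2n^2u_1'y+n^3/(n+1),$$

and $M_j$ is tridiagonal. So the answer depends only on the vectors chosen so far. Complete the basis at the end of the stage.

Every $y$ in the stage is orthogonal to $u_{2N}$, whereas $u_{2N}'y_*\ge1/2$. Each evaluated point is therefore at least $r_j/2$ from $z_j$, and at least $r_j/4$ from $U_j$. Later terms vanish near it, so all the answers agree with $f_J$.

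Finally, every evaluated point $x$ is at least $r_J/4$ from $p_J$. Strong convexity gives

$$f_J(x)-f_J(p_J)\ge r_J^2/128>Q^{-11J}\ge\epsilon.\qquad\square$$
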